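# Sharp bounds for the number of Krylov iterations of a matrix after low-rank perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimates of Farrell and Xu for the number of distinct eigenvalues of a perturbed matrix were motivated by Krylov methods, but they only concern exact termination. We treat the corresponding problem at a positive tolerance, in exact arithmetic and for the worst right-hand side. Suppose that $\|p(A)\|\le 1/2$ for a polynomial $p$ of degree $k$ with $p(0)=1$. Let $C=A+B$ be nonsingular, with ${\rm rank}(B)\le r$, and put $\beta=(1+\|A^{-1}B\|)(1+\|C^{-1}B\|)$. We prove that GMRES for $C$ halves every residual within $O(rk\log(2k\beta K))$ steps if $A$ is diagonalizable with eigenvector condition number $K$, and within $O(rk(k\log 2\kappa+\log\beta))$ steps for arbitrary $A$ with condition number $\kappa$. If $A$ and $B$ are Hermitian and $\|C^{-1}\|\le\|A^{-1}\|$, then $O(rk\log 2k)$ steps suffice, however large $B$ is. All three orders are attained once $k$ and the bounds on $\beta,K,\kappa$ exceed an absolute constant. In particular, the rule that a rank-one update at most doubles the number of iterations fails at positive tolerance.

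**Keywords:** Low-rank perturbation; Krylov methods; GMRES; Distinct eigenvalues; Lemniscates

## 1. Introduction

Linear systems whose matrices differ by a low-rank term occur in deflation, quasi-Newton methods and the updating of preconditioners. Let $\Lambda(\cdot)$ denote the set of distinct eigenvalues of a matrix and $d(\cdot)$ its defectivity, the sum of the differences between algebraic and geometric multiplicities. Let $C=A+B$ and ${\rm rank}(B)\le r$. Improving a theorem of Farrell [1], Xu [2, Theorem 3.1] showed that
$$|\Lambda(C)|\le (r+1)|\Lambda(A)|+d(A)-d(C).\tag{1.1}$$
Further refinements are given in [3]. The purpose of these estimates is to compare the costs of solving systems with $A$ and with $C$. Farrell [1, Theorem 2.1] proved that a rank-one update of a diagonalizable matrix at most doubles the number of Krylov steps that guarantees exact termination. More generally, if $p(A)=0$ and $\deg p=k$, then ${\rm rank}\,p(C)\le rk$, so the minimal polynomial of $C$ has degree at most $(r+1)k$.

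An iteration, however, is stopped at a positive tolerance, usually long before termination. For a nonsingular matrix $M$ and $0<\varepsilon<1$, put
$$N_\varepsilon(M):=\min\{\deg p:\ p(0)=1,\ \|p(M)\|\le\varepsilon\},\tag{1.2}$$
where $\|\cdot\|$ is the spectral norm. This is the iteration count of ideal GMRES [4]. It bounds the count of GMRES for every right-hand side, and it equals the worst-case count when $M$ is normal. The question behind (1.1) is how large $N_\varepsilon(C)$ can be in terms of $N_\varepsilon(A)$.

A small example shows that the doubling rule does not survive. Let $0<\varepsilon\le1/2$ and
$$A={\rm diag}(1,\,1000,\,1000+\varepsilon,\,1,\,1000),\qquad B=uu^T,\qquad u=\Big(0,0,0,\sqrt{\tfrac{1999}{111}},\sqrt{\tfrac{110000}{111}}\Big)^T.$$
The polynomial $(1-z)(1-z/1000)$ gives $N_\varepsilon(A)=2$. The eigenvalues of $C$ are $1,10,1000,1000+\varepsilon,2000$. The Lagrange basis at these nodes satisfies $\sum_i|\ell_i(0)|<1.23+0.05/\varepsilon<1/\varepsilon$. Hence $N_\varepsilon(C)=5$, however small $\varepsilon$ is.

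In this paper we determine the order of the worst case. Let $C$ be nonsingular, $N_{1/2}(A)\le k$, and $\beta=(1+\|A^{-1}B\|)(1+\|C^{-1}B\|)$. With an absolute constant $c$, we prove that
$$N_{1/2}(C)\le c\,rk\log 2k\quad\text{if $A,B$ are Hermitian and }\|C^{-1}\|\le\|A^{-1}\|,\tag{1.3}$$
$$N_{1/2}(C)\le c\,rk\log(2k\beta K)\quad\text{if $A=X\Lambda X^{-1}$, $\Lambda$ is diagonal and }\kappa(X)\le K,\tag{1.4}$$
$$N_{1/2}(C)\le c\,rk\,\big(k\log 2\kappa(A)+\log\beta\big)\quad\text{for every }A.\tag{1.5}$$
Here $\kappa(M)=\|M\|\|M^{-1}\|$. None of the bounds involves the order of the matrices, and (1.3) and (1.4) do not involve $\kappa(A)$. Theorem 3.1 also covers other tolerances.

Theorem 3.5 shows that each bound is attained, up to a constant factor, by GMRES with a suitable right-hand side, once $k$ and the bounds on $\beta,K,\kappa(A)$ exceed an absolute constant. The factor $\log k$ is needed even for normal $A$ with $\kappa(A)\le2$ and $\beta\le9$. Without control of the eigenvectors, a rank-one update can square the iteration count while $\kappa(A)$ and $\beta$ stay bounded.

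The closest earlier results concern the case $k=1$. Blechta [7] showed that if every single GMRES step for $A$ reduces every residual by a fixed factor, then linear convergence is stable under compact perturbations. Carr, de Sturler and Embree [8] analyzed low-rank plus small-norm perturbations of the identity; see also [9]. These results do not settle the problem when applied to $p(A)$ and $p(C)$, since $p(C)$ may be singular and $p(C)-p(A)$ may be exponentially large in $k$. Nevanlinna [10, 12, 13] and Hyvönen and Nevanlinna [11] obtained bounds that are robust under low-rank perturbation, expressed through the growth of the resolvent or through spectral polynomials. We know of no earlier estimate of sharp order for $N_\varepsilon(C)$ in terms of $N_\varepsilon(A)$.

We use several known ideas. Cancelling the poles of a resolvent by a perturbation determinant is taken from Nevanlinna's work. Placing zeros at outlying eigenvalues is standard [14], as is Hermite interpolation on lemniscates [17]. It is also known that a tight cluster far from the origin can absorb several zeros of a residual polynomial [15, Section 2.2]. The main new tool is Lemma 3.2. It gives a polynomial of degree $O(k\log k)$ that compensates for the size of the resolvent at all scales at once.

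## 2. Preliminaries

Logarithms are natural unless a base is shown, and $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. The letter $c$ denotes positive absolute constants, which may change from one occurrence to the next. Always $C=A+B$, the matrices $A$ and $C$ are nonsingular, and ${\rm rank}(B)\le r$ with $r\ge1$.

**Definition 2.1.** The *worst-case count* $W_\varepsilon(M)$ is the least $m$ with the following property: for every unit vector $b$ there is a polynomial $q$ with $\deg q\le m$, $q(0)=1$ and $\|q(M)b\|\le\varepsilon$.

This is the number of steps that GMRES needs for the worst right-hand side. Clearly $W_\varepsilon(M)\le N_\varepsilon(M)$, and equality holds for normal $M$ [5]. For positive definite $M$, the number $N_\varepsilon(M)$ is also the worst-case count of the conjugate gradient method (CG), with the error measured in the energy norm [6].

**Definition 2.2.** The *relative size* of the perturbation is
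$$\beta:=(1+\|A^{-1}B\|)(1+\|C^{-1}B\|).$$
It is symmetric in $A$ and $C$.

**Definition 2.3.** Let $p(z)=\prod_{i=1}^k(1-z/\theta_i)$, where $k\ge1$ and $|\theta_1|\le\dots\le|\theta_k|$. For $t>0$, let $G_t$ be the connected component of $\{|p|<e^t\}$ that contains $0$. We define
$$\tau(z):=\inf\{t>0:z\in G_t\},\qquad T(z):=\sum_{i=1}^k\log^+|z/\theta_i|.$$
We call $\tau(z)$ the *level* of $z$. The function $T$ depends only on $|z|$ and is nondecreasing in $|z|$.

We shall use Pommerenke's inequality [16]. If $E\subset\mathbb C$ is a continuum and $\deg f\le k$, then
$$\max_E|f'|\le \frac{e\,k^2}{2\,{\rm cap}(E)}\max_E|f|.$$
Recall also that ${\rm cap}(E)\ge{\rm diam}(E)/4$ for a continuum.

**Lemma 2.4.** *Let $\Delta={\rm diam}\,G_t$, $x\in\overline{G_t}$ and $\zeta\in\mathbb C$. Then*
$$|\zeta-x|\ge\frac{\Delta}{10k^2}\min\{1,\ e^{-t}|p(\zeta)-p(x)|\}.\tag{2.1}$$
*If $z\in\mathbb C$, $x\in\{0,z\}$, $0<a\le1$ and $|p(\zeta)-p(x)|\ge a$, then*
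$$|z|\le 10k^2e^{\tau(z)}|\zeta-x|/a.\tag{2.2}$$
*Moreover, for every $z$,*
$$T(z)-6k^2\le\tau(z)\le T(z)+k.\tag{2.3}$$

**Proof.** Repeated use of Pommerenke's inequality gives $|p^{(j)}(x)|\le e^t(6k^2/\Delta)^j$. By Taylor's formula,
$$|p(\zeta)-p(x)|\le e^t\big(\exp(6k^2|\zeta-x|/\Delta)-1\big).\tag{2.4}$$
If $|\zeta-x|\le\Delta/(10k^2)$, the right side is at most $10k^2e^t|\zeta-x|/\Delta$. This proves (2.1).

For $t>\tau(z)$, both $0$ and $z$ lie in $G_t$, so $\Delta\ge|z|$. Letting $t\downarrow\tau(z)$ in (2.1) gives (2.2).

For the same $t$, inequality (2.4) with $x=0$ gives $\log|p|\le t+6k^2$ on the circle $|\zeta|=|z|$. By Jensen's formula, the mean of $\log|p|$ on this circle is $T(z)$. This proves the first inequality in (2.3). The second holds because $|p|\le2^ke^{T(z)}$ on the disc $|\zeta|\le|z|$. $\Box$

We call $\rho>0$ *noncritical* if $p'$ has no zero on the lemniscate $\{|p|=\rho\}$. All but finitely many values are noncritical. We orient the lemniscate as the boundary of $\{|p|<\rho\}$.

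**Lemma 2.5.** *The part of $\Gamma=\{|p|=\rho\}$ inside a set of diameter $\Delta$ has length at most $\pi k\Delta$. If $\rho<3/4$, then*
$$\frac1{2\pi}\int_\Gamma\frac{|dz|}{|z|}\le16k^4.$$

**Proof.** Every line meets $\Gamma$ in at most $2k$ points, so the first assertion follows from Crofton's formula.

Outside the $k$ annuli $|\theta_i|/(4k)\le|z|\le4k|\theta_i|$, we have $|p(z)|\ge(1-\frac1{4k})^k\ge\frac34$. Thus the annuli cover $\Gamma$. By the first assertion, each contributes at most $32\pi k^3$ to the integral. $\Box$

The last lemma is a classical form of interlacing.

**Lemma 2.6.** *If $A$ and $B$ are Hermitian, then an open interval containing no eigenvalue of $A$ contains at most $r$ eigenvalues of $C$.*

**Proof.** We may assume that the interval is $(x-a,x+a)$. If it contained $r+1$ eigenvalues of $C$, the span of their eigenvectors would contain a unit vector $v$ with $Bv=0$. Then $\|(A-xI)v\|=\|(C-xI)v\|<a$, which is impossible. $\Box$

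## 3. Main results

We begin with the upper bounds.

**Theorem 3.1.** *Let $A$ and $C=A+B$ be nonsingular, with ${\rm rank}(B)\le r$. Let $0<\varepsilon\le1/2$, $0<\delta<1$ and $N_\varepsilon(A)\le k$. Then*
$$N_\delta(C)\le c\,k\left(r\log2k+\frac{r\log\gamma+\log(1/\delta)}{\log(1/\varepsilon)}\right),\tag{3.1}$$
*where $c$ is an absolute constant and we may take*

(a) *$\gamma=\max\{1,\|C^{-1}\|/\|A^{-1}\|\}$, if $A$ and $B$ are Hermitian;*

(b) *$\gamma=\beta K$, if $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal and $\kappa(X)\le K$;*

(c) *$\gamma=\beta\,(2\kappa(A))^k$, for every $A$.*

For normal $A$, the resolvent at a point $z$ of a suitable lemniscate is controlled by $e^{\tau(z)}$. The level $\tau$ can be arbitrarily large on that lemniscate, so no power of $p$ depending only on $k$ compensates for it. The following lemma supplies a polynomial that does.

**Lemma 3.2.** *For $p$ as in Definition 2.3, there is a polynomial $F$ with $F(0)=1$ and $\deg F\le ck\log2k$ such that*
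$$|F(z)|\le c\,k^6e^{-\tau(z)}\qquad\text{whenever }|p(z)|\le1.$$

**Proof.** Throughout the proof, $|p(z)|\le1$. We construct one factor for levels up to about $k^2$ and another for all higher levels.

*Step 1: low levels.* Choose $t_0\in[\log10k^3,\,1+\log10k^3]$ so that, with $t_i=2^it_0$, every $e^{t_i}$ is noncritical. Let $m\ge1$ be least such that $t_*:=t_m\ge13k^2$. Then $m\le c\log2k$. Define
$$\chi_i(z)=\frac1{2\pi \mathrm i}\int_{\partial G_{t_i}}\Big(1-\frac{p(z)^3}{p(\zeta)^3}\Big)\frac{d\zeta}{\zeta-z}.$$
This is a polynomial in $z$ of degree less than $3k$.

Let $\Delta={\rm diam}\,G_{t_i}$. The contour has length at most $\pi k\Delta$. By (2.1), its distance from $z$ is at least $\Delta/(20k^2)$. Cauchy's formula therefore gives
$$|\chi_i(z)-\mathbf 1_{G_{t_i}}(z)|\le10k^3e^{-3t_i}\le e^{-2t_i}.$$

Put $\Phi=\chi_0\cdots\chi_{m-1}$. Since $\sum_ie^{-2t_i}<1/50$, we have $|\Phi(0)|\ge1/2$, and every subproduct has modulus at most $2$ at $z$. We claim that
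$$|\Phi(z)|\le2\exp\big(t_0-\min\{\tau(z),t_*\}\big).\tag{3.2}$$
This is clear if $z\in G_{t_0}$. Otherwise, take the largest $i<m$ with $z\notin G_{t_i}$. Then $|\Phi(z)|\le2e^{-t_{i+1}}$, and either $i+1=m$ or $\tau(z)\le t_{i+1}$. This proves (3.2).

*Step 2: high levels.* Put $n_i=1+\lfloor2H_{i-1}\rfloor$ and $\nu=n_1+\dots+n_k$. The sequence $n_i$ is nondecreasing. Since $H_0+\dots+H_{j-1}=j(H_j-1)$, we have
$$\frac{n_1+\dots+n_j}{j}\le n_{j+1}-1,\qquad n_k\le2k,\qquad\nu\le2kH_k\le2k^2.\tag{3.3}$$
Choose $R>0$ with $T(R)=t_*+6k^2$, and let
$$Q(z)=\prod_{|\theta_i|\ge\nu R}(1-z/\theta_i)^{n_i}.$$
For $|z|\le R$ we have $|Q(z)|\le(1+1/\nu)^\nu\le e$. We claim that
$$\log|Q(z)|\le t_*+12k^2-T(z)\qquad\text{for }|z|\ge R.\tag{3.4}$$

If $|z|\le2\nu R$, then $\log|Q(z)|\le\nu\log3\le3k^2$ and $T(z)\le T(R)+k\log2\nu\le t_*+8k^2$. So (3.4) holds in this range.

Now let $|z|>2\nu R$, and let $j$ be the number of indices with $|\theta_i|<|z|/2$. Since $|p(z)|\le1$, we have $j<k$. Every index $i>j$ occurs in $Q$, so we may assume that $p(z)\ne0$. Put
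$$b_i=\log^+|z/\theta_i|,\qquad e_i=b_i+1-\log|1-z/\theta_i|\ge0.$$
We have $e_i\le2$ for $i\le j$, and $b_i\le1$ for $i>j$. Also $\sum_ie_i\ge T(z)+k$, and hence $\sum_{i>j}e_i\ge T(z)-k$.

The $b_i$ are nonincreasing and the $n_i$ are nondecreasing. Chebyshev's sum inequality and (3.3) give $\sum_{i\le j}n_ib_i\le(n_{j+1}-1)T(z)$. Therefore
$$\begin{aligned}\log|Q(z)|&\le\sum_{i=1}^kn_i(b_i+1)-n_{j+1}\sum_{i>j}e_i\\&\le(n_{j+1}-1)T(z)+2\nu-n_{j+1}(T(z)-k)\\&\le6k^2-T(z).\end{aligned}$$
This proves (3.4).

*Step 3.* Let $F=\Phi^2Q/\Phi(0)^2$. Its degree is at most $6km+\nu\le ck\log2k$.

If $|z|\le R$, then (2.3) gives $\tau(z)\le t_*+7k^2\le2t_*$, so $\tau(z)\le2\min\{\tau(z),t_*\}$. If $|z|\ge R$, then (2.3) and (3.4) give $\tau(z)\ge t_*$ and $\log|Q(z)|\le2t_*-\tau(z)$. In both cases (3.2) yields $|F(z)|\le16\,e^{1+2t_0-\tau(z)}$. Since $e^{2t_0}\le ck^6$, the proof is complete. $\Box$

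The next lemma turns a weighted estimate around $\Lambda(A)$ into a residual polynomial for $C$. It requires no information on the eigenvalues of $C$.

**Lemma 3.3.** *Let $\rho<1$ be noncritical, let $\Gamma=\{|p|=\rho\}$, and assume that $|p|<\rho$ on $\Lambda(A)$. Put $w(z)=1+\|A(A-zI)^{-1}\|$. Suppose that a polynomial $f$ with $f(0)=1$ satisfies*
$$\eta:=\frac{\beta^r}{2\pi}\int_\Gamma|f(z)|\,w(z)^{r+1}\frac{|dz|}{|z|}\le\frac12 .$$
*Then there is a polynomial $q$ with $q(0)=1$, $\deg q\le\deg f$ and $\|q(C)\|\le2\eta$.*

**Proof.** Put $E(z)=(A-zI)^{-1}B$ and
$$h(z)=\det(I+E(z))=\frac{\det(zI-C)}{\det(zI-A)}.$$
All poles of $h(z)$ and of $h(z)(zI-C)^{-1}$ lie in $\Lambda(A)$.

At most $r$ singular values of $I+E(z)$ exceed $1$, and $1+\|E(z)\|\le(1+\|A^{-1}B\|)w(z)$. Hence both the determinant and the adjugate of $I+E(z)$ are bounded by $(1+\|A^{-1}B\|)^rw(z)^r$. In the same way,
$$|h(0)|^{-1}=|\det(I-C^{-1}B)|\le(1+\|C^{-1}B\|)^r.$$
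Finally, $z(C-zI)^{-1}=(I+E(z))^{-1}\big(A(A-zI)^{-1}-I\big)$. It follows that
$$\Big|\frac{h(z)}{h(0)}\Big|\le\beta^rw(z)^{r+1},\qquad\Big\|\frac{zh(z)}{h(0)}(zI-C)^{-1}\Big\|\le\beta^rw(z)^{r+1}.\tag{3.5}$$

Write $fh/h(0)=g+\sigma$, where $g$ is a polynomial of degree $\deg f$ and $\sigma(z)=O(1/z)$ at infinity. The integral of $\sigma(z)(zI-C)^{-1}$ over a large circle vanishes. Moving the contour from that circle to $\Gamma$, we obtain
$$g(C)=\frac1{2\pi \mathrm i}\int_\Gamma\frac{f(z)h(z)}{h(0)}(zI-C)^{-1}dz.$$
The origin lies outside $\Gamma$, and the poles of $\sigma$ lie inside. Hence
$$g(0)-1=-\sigma(0)=\frac1{2\pi \mathrm i}\int_\Gamma\frac{f(z)h(z)}{h(0)}\frac{dz}z.$$
By (3.5), $\|g(C)\|\le\eta$ and $|g(0)-1|\le\eta$. Take $q=g/g(0)$. $\Box$

**Proof of Theorem 3.1.** Choose $p$ with $p(0)=1$, $\deg p\le k$ and $\|p(A)\|\le\varepsilon$. In particular, $|p|\le\varepsilon$ on $\Lambda(A)$, and $p$ is not constant. The right side of (3.1) increases with $k$. We may therefore write $k=\deg p$, also after the modifications of $p$ made below.

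In each case we show that there is an absolute constant $c_1$ with the following property. If $m\ge1$ and
$$(2k\gamma/\varepsilon)^{c_1r}\varepsilon^{m/2}\le\delta/2,\tag{3.6}$$
then $N_\delta(C)\le crk\log2k+mk$. The least such $m$ gives (3.1), since $\log(1/\varepsilon)\ge\log2$.

For (b) and (c), choose a noncritical $\rho\in[\varepsilon^{2/3},\varepsilon^{1/2}]$. Then $\rho<3/4$ and $\rho-\varepsilon\ge\varepsilon/4$.

*Case (b).* Let $z\in\Gamma$ and $\lambda\in\Lambda(A)$. By (2.2), $|z|/|\lambda-z|\le40k^2e^{\tau(z)}/\varepsilon$. Hence
$$w(z)\le2+\frac{K|z|}{{\rm dist}(z,\Lambda(A))}\le\frac{42Kk^2e^{\tau(z)}}{\varepsilon}.$$
Apply Lemma 3.3 with $f=F^{r+1}p^m$. Lemmas 3.2 and 2.5 give
$$\eta\le16k^4\beta^r(ck^8K/\varepsilon)^{r+1}\varepsilon^{m/2}.$$
For a suitable $c_1$, this is at most the left side of (3.6). Thus $\|q(C)\|\le\delta$.

*Case (c).* Write $\kappa=\kappa(A)$. If a zero $\theta$ of $p$ satisfies $|\theta|\le1/(2\|A^{-1}\|)$, then $\|(I-A/\theta)^{-1}\|\le1$. Deleting the corresponding factor does not increase $\|p(A)\|$. We may thus assume that $\|A/\theta_i\|\le2\kappa$ for all $i$.

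For $|z|>2\|A\|$ we have $w(z)\le2$. For $z\in\Gamma$ with $|z|\le2\|A\|$, we use the telescoping identity
$$A(A-zI)^{-1}=(p(z)I-p(A))^{-1}\sum_{i=1}^k\frac A{\theta_i}\prod_{j<i}\Big(I-\frac A{\theta_j}\Big)\prod_{j>i}\Big(1-\frac z{\theta_j}\Big).$$
Since $\|(p(z)I-p(A))^{-1}\|\le4/\varepsilon$, we get $w(z)\le5k(5\kappa)^k/\varepsilon$ on all of $\Gamma$. Lemma 3.3 with $f=p^m$ now applies as in case (b).

*Case (a).* Here we only need $|p|\le\varepsilon$ on $\Lambda(A)$. Replacing each $1/\theta_i$ by its real part does not increase $|p|$ on $\mathbb R$. So we may assume that the zeros of $p$ are real.

Call $\mu\in\Lambda(C)$ an *outlier* if $|p(\mu)|>\varepsilon$. The zeros of $p$ cut $\mathbb R$ into open intervals, on each of which $\log|p|$ is concave. The part of such an interval where $|p|>\varepsilon$ is therefore an interval free of eigenvalues of $A$. By Lemma 2.6, it contains at most $r$ outliers. We now construct polynomials that vanish at the outliers and estimate them at points $z$ with $0<|p(z)|\le\varepsilon$.

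First let $\mu$ be an outlier in the interval containing $0$. If $\lambda_0$ is an eigenvalue of $A$ of least modulus, then $|\mu|\ge|\lambda_0|/\gamma$. Using (2.2) with $x=0$, $\zeta=\lambda_0$ and $a=1/2$, we obtain
$$|1-z/\mu|\le21\gamma k^2e^{\tau(z)}.\tag{3.7}$$

Divide the other outliers into at most $2r$ families. Each family has members of one sign, and at most one member in each interval. Consider a positive family $\mu_1<\dots<\mu_l$; negative families are treated symmetrically. Let $\vartheta_j$ be the left endpoint of the interval containing $\mu_j$, so that $0<\vartheta_1<\mu_1<\dots<\vartheta_l<\mu_l$. Then
$$s(z):=p(z)\prod_{j=1}^l\frac{1-z/\mu_j}{1-z/\vartheta_j}=p(z)\Big(a_0+\sum_{j=1}^l\frac{a_j}{1-z/\vartheta_j}\Big)$$
is a polynomial of degree $k$ with $s(0)=1$. Interlacing makes all the $a_j$ positive, and evaluation at $0$ shows that their sum is $1$. By (2.2) with $x=z$, $\zeta=\vartheta_j$ and $a=|p(z)|$,
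$$\frac{|p(z)|}{|1-z/\vartheta_j|}\le|p(z)|\Big(1+\frac{|z|}{|\vartheta_j-z|}\Big)\le11k^2e^{\tau(z)}.$$
Hence $|s(z)|\le11k^2e^{\tau(z)}$.

Let $q$ be the product of $F^{3r}p^m$, the at most $2r$ polynomials $s$, and the at most $r$ factors in (3.7). Then $q(0)=1$ and $\deg q\le crk\log2k+mk$. The polynomial $q$ vanishes at the outliers and at the zeros of $p$. At every other eigenvalue of $C$, Lemma 3.2 gives $|q|\le(ck^8)^{3r}\gamma^r\varepsilon^m$. Since $C$ is Hermitian, (3.6) implies $\|q(C)\|\le\delta$. This completes the proof. $\Box$

**Remark 3.4.** The rank does not multiply the term $\log(1/\delta)$ in (3.1). The perturbation thus causes a delay, after which the rate guaranteed for $A$ by the powers of $p$ returns, up to an absolute factor. Cases (a) and (b) use only that $|p|\le\varepsilon$ on $\Lambda(A)$.

We next show that every term in (1.3)–(1.5) is needed. The lower bounds hold for GMRES itself.

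**Theorem 3.5.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $r\ge1$, $k\ge4$ and $x\ge2^{12}$. Each of the following statements holds for some nonsingular $A$ and $C=A+B$ with ${\rm rank}(B)\le r$ and $N_{1/2}(A)\le k$.*

(i) *$A$ is positive definite, $B$ is positive semidefinite, and $W_{1/2}(C)\ge c\,rk\log k$.*

(ii) *(For $k\ge k_0$.) $A$ is normal, $\kappa(A)\le2$, $\beta\le9$, and $W_{1/2}(C)\ge c\,rk\log k$.*

(iii) *$A$ is normal, $\kappa(A)\le3$, $\beta\le x$, and $W_{1/2}(C)\ge c\,rk\log x$.*

(iv) *$A$ has an eigenvector matrix with condition number at most $x$, $\beta\le3$, and $W_{1/2}(C)\ge c\,rk\log x$.*

(v) *$\kappa(A)\le x$, $\beta\le3$, and $W_{1/2}(C)\ge c\,rk^2\log x$.*

Parts (i) and (ii) rest on a configuration of $l\ge3$ geometrically spaced clusters. Let $d\in\{1,r\}$ and $\omega=e^{2\pi \mathrm i/d}$. Put
$$L=\frac{40rl^3}{d},\qquad\Omega=e^L,\qquad\theta_j=\Omega^j,\qquad w_j=\frac{j(j-1)}2,\qquad h_j=\frac{\Omega^{-w_j}}4.$$
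Put also $\eta=1/(8l)$ and $y_i=1+\eta(1+i/r)$ for $1\le i\le r$. The clusters and the outlying points are
$$S_1=\{\theta_j(1-h_ja/m):1\le j\le l,\ 1\le m\le rl^2,\ 0\le a\le m\},$$
$$S_2=\{\theta_jy_i:1\le j\le l,\ 1\le i\le r\},$$
where $j,m,a,i$ are integers. On the $j$th cluster, the polynomial $p(z)=\prod_{j\le l}(1-z/\theta_j)$ satisfies
$$|p|\le h_j\prod_{i<j}\Omega^{j-i}=\frac14.\tag{3.8}$$

**Lemma 3.6.** *Let $q$ be a polynomial with $q(0)=1$. Suppose that $|q|\le e^{rl^2}$ on $S_1\cup S_2$ and $\frac1d\sum_{a=0}^{d-1}|q(\theta_1\omega^a)|\le\frac23$. Then $\deg q\ge c\,rl\log l$.*

**Proof.** We may assume that $D:=\deg q\le rl^2$. Put $\xi=10rl^3/L=d/4$, so that $(D+2)/L\le\xi\le r/4$. Summing over the zeros $\zeta$ of $q$, with multiplicity, define
$$T_j=\sum_\zeta(j-\log_\Omega|\zeta|)^+.$$
Let $m_j$ be the number of zeros with $\theta_j/2\le|\zeta|\le2\theta_j$. Then
$$T_{j+1}-2T_j+T_{j-1}=\sum_\zeta\big(1-\big|j-\log_\Omega|\zeta|\big|\big)^+\ge m_j-\xi.\tag{3.9}$$

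We first prove that
$$T_j\le w_j(m_j-r)^++\xi\qquad(1\le j\le l).\tag{3.10}$$
Let $f$ be the monic polynomial whose zeros are the numbers $\zeta/\theta_j$, for the $m_j$ zeros just counted. Comparing factors gives
$$|q(\theta_jy)|\ge4^{-D}\Omega^{T_j}|f(y)|\qquad(3/4\le y\le5/4).$$
For any $m_j+1$ distinct nodes $x_a$, we have $1=\sum_af(x_a)/\prod_{b\ne a}(x_a-x_b)$. For $m+1$ nodes with equal spacing $h$, the reciprocals of these products have total modulus $2^m/(m!\,h^m)$.

Put $m=(m_j-r)^+$. If $m_j<r$, use the nodes $y_1,\dots,y_{m_j+1}$. Otherwise, use $y_1,\dots,y_r$ together with the $m+1$ equally spaced points from $1-h_j$ to $1$ (only the point $1$ if $m=0$). The two groups are at least $\eta$ apart. In both cases the reciprocals have total modulus at most
$$(2e/h_j)^m\eta^{-D}+e^{2r}\eta^{-D}\le2e^{2r}(8e/\eta)^D\,\Omega^{w_jm}.$$
Hence
$$\Omega^{T_j-w_jm}\le2e^{rl^2+2r}(32e/\eta)^D\le e^{10rl^3},$$
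which is (3.10). In particular, $T_1\le\xi$.

Next write $q=\sum_aq_az^a$. Averaging over the points $\theta_1\omega^a$ gives $\sum_{a\ge1}|q_{ad}|\theta_1^{ad}\ge1/3$. On the circle $|z|=\theta_2$ we have $|q|\le2^D\Omega^{T_2}$. By Cauchy's estimates, the last sum is at most $2^{D+1}\Omega^{T_2-d}$. Thus $T_2\ge d-\xi>\xi$.

Since $T_j$ is nondecreasing, (3.10) now gives $m_j\ge r+(T_j-\xi)/w_j$ for $2\le j\le l$. By (3.9),
$$T_{j+1}-2T_j+T_{j-1}\ge T_j/w_j+r/2\qquad(2\le j\le l).$$
Put $V_j=w_jT_{j+1}-w_{j+1}T_j$. The second difference of $w_j$ is $1$, so $V_j-V_{j-1}\ge rw_j/2$. Also $V_1=-T_1\ge-r/4$. Consequently $V_j\ge\frac r4\binom{j+1}3$ for $2\le j\le l$, and
$$\frac{T_{j+1}}{w_{j+1}}-\frac{T_j}{w_j}=\frac{V_j}{w_jw_{j+1}}\ge\frac r{6j}.$$
Summation gives $T_{l+1}\ge rl(l+1)(H_l-1)/12$. On the other hand, $T_{l+1}\le T_1+lD$. The assertion follows. $\Box$

For (iii)–(v) we need a normal matrix that controls the coefficients of a polynomial. Let $|q|_\infty$ denote the largest modulus of a coefficient of $q$.

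**Lemma 3.7.** *Let $Y_m$ be the diagonal matrix whose entries are the $km$ roots of $(2(z^k-1))^m=1$, and let $b$ be the unit vector with equal positive entries. Then $\|I-Y_m^k\|=1/2$, and*
$$|q|_\infty\le4^m\|q(Y_m)b\|\qquad\text{whenever }\deg q<km.$$

**Proof.** The first assertion is clear. Write
$$q(z)=\sum_{i<k}\sum_{j<m}a_{ij}z^i(2(z^k-1))^j.$$
Apply the discrete Parseval identity first over the $k$ roots with a given value of $z^k$, and then over the $m$ values of $z^k$. Since $|z^k|\ge1/2$, this gives $\|q(Y_m)b\|^2\ge\frac14\sum|a_{ij}|^2$. The coefficients of $(2(z^k-1))^j$ have modulus at most $4^j$. The Cauchy–Schwarz inequality finishes the proof. $\Box$

**Proof of Theorem 3.5.** Use the configuration of Lemma 3.6, and put $\Theta={\rm diag}(\theta_1,\dots,\theta_l)$. For each $i$, define a real vector $u_i$ by
$$(u_i)_j^2=(y_i-1)\theta_j\prod_{a\ne j}\frac{y_i\theta_a-\theta_j}{\theta_a-\theta_j}>0.$$
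Evaluating the characteristic polynomial at the points $\theta_j$ shows that $\Theta+u_iu_i^T$ has the eigenvalues $y_i\theta_1,\dots,y_i\theta_l$. Taking determinants gives $u_i^T\Theta^{-1}u_i=y_i^l-1<1$. Let
$$A_0=\theta_1I_d\oplus{\rm diag}(S_1)\oplus\bigoplus_{i=1}^r\Theta,$$
$$C_0=\theta_1{\rm diag}(1,\omega,\dots,\omega^{d-1})\oplus{\rm diag}(S_1)\oplus\bigoplus_{i=1}^r(\Theta+u_iu_i^T).$$
Then ${\rm rank}(C_0-A_0)=r+d-1$, and $N_{1/2}(A_0)\le l$ by (3.8).

*Part (i).* Take $d=1$, $l=k$, $A=A_0$ and $C=C_0$. The matrix $C$ is Hermitian, so $W_{1/2}(C)=N_{1/2}(C)$. Lemma 3.6 gives the assertion.

*Part (ii).* It suffices to use rank $2r-1$, since we may then replace $r$ by $\lceil r/2\rceil$. Take $d=r$, $l=\lfloor k^{1/6}\rfloor$ and $s=\lfloor k/l\rfloor$. For $k\ge k_0:=80^6$ we have $s\ge2lL$.

The matrix $P=A_0^{-1/2}(C_0-A_0)A_0^{-1/2}$ satisfies $\|P\|\le2$ and $\|(I+P)^{-1}\|\le1$. With $J$ the cyclic shift of order $s$, define
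$$A=J\otimes A_0^{1/s},\qquad C=A\big(I+(P\oplus0\oplus\dots\oplus0)\big).$$
Then $A$ is normal, $\kappa(A)\le\Omega^{l/s}\le2$ and $\beta\le9$. The polynomial $p(z^s)$ shows that $N_{1/2}(A)\le sl\le k$.

For $q=\sum_aq_az^a$, the first diagonal block of $q(C)$ is $\tilde q(C')$, where
$$\tilde q(z)=\sum_aq_{as}z^a,\qquad C'=A_0(I+P)=A_0^{1/2}C_0A_0^{-1/2}.$$
The matrix $C'$ is the direct sum of $\theta_1{\rm diag}(1,\dots,\omega^{d-1})$ and a matrix with spectrum $S_1\cup S_2$. The second summand has order $n\le3r^2l^5\le e^{rl^2}$.

Choose a unit left eigenvector $v$ of the second summand for each of its eigenvalues. For a uniformly random complex unit vector $b_2$, each event $|v^*b_2|<1/n$ has probability less than $1/n$. We can therefore fix $b_2$ with $|v^*b_2|\ge1/n$ for all these $v$. Let $b_1\in\mathbb C^d$ be the unit vector with equal positive entries. Let $b$ have first block $\frac{\sqrt3}2b_1\oplus\frac12b_2$ and all other blocks zero.

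If $q(0)=1$ and $\|q(C)b\|\le1/2$, then $|\tilde q|\le n$ on $S_1\cup S_2$. Moreover, the mean of $|\tilde q(\theta_1\omega^a)|$ is at most $1/\sqrt3<2/3$. Lemma 3.6 gives $\deg q\ge c\,srl\log l\ge c\,rk\log k$.

In the remaining parts we choose a number $0<\lambda\le1/16$ and put $m=\lfloor\frac r4\log_2(1/\lambda)\rfloor$. Then
$$m\ge c\,r\log(1/\lambda),\qquad4^m\lambda^r\le1/4.\tag{3.11}$$
We show that $W_{1/2}(C)\ge km$. In each construction, the polynomial $1-z^k$ gives $N_{1/2}(A)\le k$.

*Part (iii).* Let $\lambda=5/x$, $\omega=e^{2\pi \mathrm i/r}$, and
$$A=Y_m\oplus I_r,\qquad C=Y_m\oplus\lambda\,{\rm diag}(1,\omega,\dots,\omega^{r-1}).$$
Both matrices are normal, $\kappa(A)\le3$, and $\beta\le(2+\lambda)(2+1/\lambda)\le x$.

Suppose that $q(0)=1$, $\deg q<km$ and $\|q(C)\|\le1/2$. By Lemma 3.7, $|q|_\infty\le4^m/2$. Averaging $q$ over the points $\lambda\omega^a$ gives
$$\frac12\le\sum_{a\ge1}|q_{ar}|\lambda^{ar}\le4^m\lambda^r,$$
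which contradicts (3.11).

*Parts (iv) and (v).* Let $s=\lfloor k/2\rfloor\ge2$. Put $\vartheta=x^{1/s}$ in (iv) and $\vartheta=x^{1/2}$ in (v), and let $\lambda=4\vartheta^{1-s}$. Since $\vartheta^{s-1}\ge64$, we have $\lambda\le1/16$ and $\log(1/\lambda)\ge\frac23(s-1)\log\vartheta$.

Let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb C^k$, and let $J$ be the shift $e_j\mapsto e_{j+1\bmod k}$. Define
$$Z=DJD^{-1},\qquad D={\rm diag}\big(\vartheta^{\min\{j,k-j\}}\big)_{j=0}^{k-1}.$$
Then $Z^k=I$ and $\|Z^{\pm1}\|\le\vartheta$, and
$$e_s^*(zI-Z)^{-1}e_0=\frac{\vartheta^sz^{k-s-1}}{z^k-1}.$$
Let $A=A_0\oplus\dots\oplus A_r$, where now $A_i=Z$ for $0\le i<r$ and $A_r=Y_m$. We have $\kappa(A)\le\vartheta^2$, and $A$ has an eigenvector matrix with condition number at most $\vartheta^s$.

Put $v_i=e_0$ for $i<r$, and let $v_r$ be the vector $b$ of Lemma 3.7. Let $B$ have the block $v_{i+1}e_s^*/(2\vartheta)$ in position $(i+1,i)$ for $0\le i<r$, and zeros elsewhere. Then ${\rm rank}(B)=r$ and $\|A^{-1}B\|\le1/2$. Hence $\|C^{-1}B\|\le1$ and $\beta\le3$.

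Let $v$ be the unit vector equal to $e_0$ in block $0$ and zero elsewhere. The $i$th block of $(zI-C)^{-1}v$ is $g(z)^i(zI-A_i)^{-1}v_i$, where
$$g(z)=\frac2\lambda\cdot\frac{z^{k-s-1}}{z^k-1}.$$
By Cauchy's formula, the $i$th block of $q(C)v$ is $Q_i(A_i)v_i$, where $Q_i$ is the polynomial part of $qg^i$ at infinity. Since $Q_{i+1}$ is also the polynomial part of $Q_ig$,
$$z^{k-s-1}Q_i=\frac\lambda2(z^k-1)Q_{i+1}+R_i,\qquad\deg R_i<k.$$
The coefficients of $R_i$ are a cyclic rearrangement of those of $Q_i\bmod(z^k-1)$. The latter coefficients, multiplied by the diagonal entries of $D$, are the entries of $Q_i(Z)e_0$. All these diagonal entries are at least $1$. Therefore
$$|Q_i|_\infty\le\lambda|Q_{i+1}|_\infty+\|q(C)v\|\qquad(0\le i<r).$$

Suppose that $q(0)=1$ and $\deg q<km$. Lemma 3.7 gives $|Q_r|_\infty\le4^m\|q(C)v\|$. With (3.11), we obtain
$$1\le|Q_0|_\infty\le\Big(\frac1{1-\lambda}+4^m\lambda^r\Big)\|q(C)v\|\le\frac43\|q(C)v\|.$$
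Thus $W_{1/2}(C)\ge km\ge c\,rks\log\vartheta$. The two choices of $\vartheta$ give (iv) and (v). $\Box$

**Remark 3.8.** Part (i) shows that (1.3) has sharp order. Parts (ii)–(iv) do the same for (1.4), and parts (iii) and (v) for (1.5). Sharpness is asserted at tolerance $1/2$ and up to absolute constants, which we have not optimized. We do not claim that the dependence on $\gamma$ in Theorem 3.1(a) is optimal. For nonnormal $A$, the hypothesis of Theorem 3.1 concerns the ideal count $N_\varepsilon(A)$, which can exceed $W_\varepsilon(A)$.

## 4. Applications

We now give positive-tolerance counterparts of the applications in [1, 2]. The first limits what a low-rank correction can gain when the corrected matrix is normal.

**Corollary 4.1.** *Let $A$ be nonsingular, let $C=A+B$ be nonsingular and normal, and let ${\rm rank}(B)\le r$. If $m=N_{1/2}(A)$, then*
$$W_{1/2}(C)\ge\frac{c\,m}{r\log(2m\beta)}.$$

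**Proof.** Let $k=W_{1/2}(C)=N_{1/2}(C)$. We may assume that $k\le m$. Applying (1.4) with $A$ and $C$ interchanged gives $m\le crk\log(2m\beta)$. $\Box$

The next corollary applies, for instance, when $r$ rows are added to a least squares problem solved through its normal equations and the old preconditioner is kept.

**Corollary 4.2.** *Let $A$ and $M$ be positive definite, and let $B$ be positive semidefinite of rank at most $r$. Suppose that CG for $A$, preconditioned by $M$, reduces the energy norm of every error by a factor $\varepsilon\le1/2$ within $k$ steps. Then CG for $A+B$, with the same preconditioner, does so within $c\,rk\log2k$ steps. For $\varepsilon=1/2$ and $k\ge4$, this order cannot be improved.*

**Proof.** Apply Theorem 3.1(a) to $M^{-1/2}AM^{-1/2}$ and $M^{-1/2}BM^{-1/2}$, with $\gamma=1$ and $\delta=\varepsilon$. The last assertion is Theorem 3.5(i). $\Box$

In the deflation method of [1, Section 3], the preconditioned Jacobian has the form $\alpha A+B$ with ${\rm rank}(B)=1$. With exact inner solves, the Schur complement preconditioner used there makes $A$ diagonalizable with three distinct eigenvalues. Perturbing the preconditioner generally splits these eigenvalues, and (1.1) then gives no information. The following estimate, with $k=3$ and $r=1$, still applies.

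**Corollary 4.3.** *Let $p$ be the minimal polynomial of a nonsingular matrix $A_*$, normalized by $p(0)=1$, and let $k=\deg p$. Suppose that $\|p(A)\|\le1/2$, as holds for all $A$ sufficiently close to $A_*$. If $\alpha\ne0$, ${\rm rank}(B)\le r$, and $C=\alpha A+B$ is nonsingular, then for $0<\delta<1$,*
$$N_\delta(C)\le ck\big(rk\log2\kappa(A)+r\log\beta+\log(1/\delta)\big),$$
*where $\beta$ is formed from the pair $(\alpha A,C)$.*

**Proof.** Neither $N_{1/2}$ nor $\kappa$ changes under scaling. Apply Theorem 3.1(c). $\Box$

Finally, let $\mathcal H(A)=\frac12(A+A^*)$ and $\mathcal S(A)=\frac12(A-A^*)$. Xu [2, Corollary 4.4] bounded $|\Lambda(A)|$ in terms of these two matrices. The analogous bound for iteration counts does not involve the eigenvectors of $A$.

**Corollary 4.4.** *Suppose that $A$ and $\mathcal H(A)$ are nonsingular and ${\rm rank}\,\mathcal S(A)\le r$. Let $k=N_{1/2}(\mathcal H(A))$ be the worst-case MINRES count of the Hermitian part, and let $\beta$ be formed from the pair $(\mathcal H(A),A)$. Then for $0<\delta<1$,*
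$$N_\delta(A)\le ck\big(r\log(2k\beta)+\log(1/\delta)\big).$$
*The same statement holds with $\mathcal H(A)$ and $\mathcal S(A)$ interchanged.*

**Proof.** Both parts are normal, so Theorem 3.1(b) applies with $K=1$. $\Box$

## References

[1] P. E. Farrell, The number of distinct eigenvalues of a matrix after perturbation, SIAM J. Matrix Anal. Appl., 37 (2016) 572–576.

[2] X. Xu, An improved upper bound for the number of distinct eigenvalues of a matrix after perturbation, Linear Algebra Appl., 523 (2017) 109–117.

[3] Y. Wang, G. Wu, Refined bounds on the number of distinct eigenvalues of a matrix after perturbation, arXiv:1612.08369.

[4] A. Greenbaum, L. N. Trefethen, GMRES/CR and Arnoldi/Lanczos as matrix approximation problems, SIAM J. Sci. Comput., 15 (1994) 359–368.

[5] A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput., 15 (1994) 348–358.

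[6] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, Numer. Math., 33 (1979) 181–194.

[7] J. Blechta, Stability of linear GMRES convergence with respect to compact perturbations, arXiv:2005.12960.

[8] A. K. Carr, E. de Sturler, M. Embree, Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix, arXiv:2210.12053.

[9] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, C. D. Meyer, GMRES and the minimal polynomial, BIT, 36 (1996) 664–675.

[10] O. Nevanlinna, Convergence of Krylov methods for sums of two operators, BIT, 36 (1996) 775–785.

[11] S. Hyvönen, O. Nevanlinna, Robust bounds for Krylov methods, BIT, 40 (2000) 267–290.

[12] O. Nevanlinna, Meromorphic Functions and Linear Algebra, Fields Institute Monographs 18, American Mathematical Society, 2003.

[13] O. Nevanlinna, Robust bounds for Krylov methods revisited, BIT, 66 (2026), Article 15.

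[14] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math., 48 (1986) 499–523.

[15] E. Carson, J. Liesen, Z. Strakoš, Towards understanding CG and GMRES through examples, arXiv:2211.00953.

[16] Ch. Pommerenke, On the derivative of a polynomial, Michigan Math. J., 6 (1959) 373–375.

[17] J. L. Walsh, Interpolation and Approximation by Rational Functions in the Complex Domain, Colloquium Publications 20, American Mathematical Society, 1935.
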